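# A Sharp Stability Threshold for the One-step Estimator in Two-dimensional Random Dot Product Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-step estimator of Xie and Xu refines the adjacency spectral embedding of a random dot product graph and attains the efficient sum of squares error when the graph is sufficiently dense. We study how far the density condition can be weakened when the inner products of the latent positions are bounded away from zero and one. In every fixed dimension, the efficient limit holds when $n\rho_n/\log n\to\infty$, where $\rho_n$ is the sparsity factor. No fixed multiple of $\log n$ suffices for all models. In dimension two, with $n\rho_n\sim c\log n$ above the threshold for isolated vertices, we find a sharp transition at $c=1/J$ for an explicit large deviation constant $J$. For $c>1/J$, all rows have the correct order of magnitude and the efficient limit holds. For $c<1/J$, some rows are too large by a factor of at least $n^{1-cJ-o(1)}$. In two-block models whose minimum degree is an arbitrarily large multiple of $\log n$, the update turns a bounded sum of squares error into one exceeding $n^{0.69}$. The proofs rest on two-sided small-ball estimates, at polynomially small scales, for inner products of embedded vertices.

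*Keywords:* Adjacency spectral embedding; Large deviations; Latent position estimation; Small-ball probability; Sparse graphs.

## 1 Introduction

In a random dot product graph (Young and Scheinerman, 2007), vertices $i$ and $j$ are joined with probability $\rho_nx_i^Tx_j$, where $x_1,\dots,x_n\in\mathbb R^d$ are unknown latent positions. The standard estimator of these positions is the adjacency spectral embedding (ASE) of Sussman et al. (2014). Its rows are asymptotically normal, and its sum of squares error has a finite limit (Athreya et al., 2016; Tang and Priebe, 2018).

Xie and Xu (2023) showed that one Fisher scoring step, applied to each row of the ASE, lowers this limit to the value attained when each vertex is estimated with all other positions known. Their theorem requires $n\rho_n^5\gg(\log n)^2$, and they discuss at length whether this condition is an artifact of the proof. Later work has relaxed it considerably. Xie (2024) proved Berry–Esseen bounds for individual rows of the ASE and of the one-step estimator at logarithmic or slightly larger degrees. Wu and Xie (2022) obtained the efficient sum of squares error for a closely related surrogate likelihood estimator when $n\rho_n\gg(\log n)^4$. Lee and Xie (2026) proved row-wise normality and a uniform error bound for Fisher scoring with thresholded probabilities when $n\rho_n\gg\log n$. These are sufficient conditions. We know of no earlier result showing that the one-step estimator fails in a regime where every vertex has degree of order $\log n$.

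In this paper we show that it does fail there, and we locate the transition for $d=2$. If $n\rho_n\sim c\log n$, the rows of the estimator remain uniformly of order $\rho_n^{1/2}$ when $c>1/J$, and exceed this order by a power of $n$ when $c<1/J$. Here $J$ is the large deviation cost of making two rows of the ASE orthogonal. For every two-dimensional model that we consider, $1/J$ lies strictly above the threshold for isolated vertices. When $c<1/(2J)$ the sum of squares error diverges, although that of the ASE is bounded. We also prove the efficient limit in every dimension when $n\rho_n/\log n\to\infty$, so the order of this condition cannot be improved.

The update divides by estimated edge probabilities, and the difficulty is to decide how close to zero these come. Entrywise eigenvector expansions such as that of Abbe et al. (2020) resolve only logarithmic scales at these degrees. We need scales down to $1/n$, in a large deviation region, and with lower as well as upper bounds. We obtain them by resampling edges at increasing graph distance from a vertex. The argument borrows the leave-one-out method of Abbe et al. (2020), Neumann series for eigenvectors as in Cape et al. (2019), the antichain argument of Erdős (1945), and an isoperimetric inequality of Talagrand (1993).

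Section 2 reviews the estimator and defines $J$. Section 3 states the results and gives an example, and Section 4 discusses what remains open. The proofs are in the Appendix.

**Notations:** We write $[n]=\{1,\dots,n\}$, $\rho=\rho_n$ and $N=n\rho_n$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_F$, and the largest row norm by $\|\cdot\|_{2\to\infty}$. An event holds with high probability (w.h.p.) if its probability tends to one. The constant $C$ does not depend on $n$ and may change from line to line. Graphs are identified with their adjacency matrices.

## 2 Preliminaries

### 2.1 Background on the one-step estimator

Let $X=[x_1,\dots,x_n]^T$ and $P=\rho XX^T$. The adjacency matrix $A$ is symmetric with zero diagonal, and $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ independently for $i<j$.

**Assumption 1.** The dimension $d$ is fixed, and either $\rho_n\equiv1$ or $\rho_n\to0$. The latent positions are deterministic and lie in a fixed compact set $\mathcal S\subset(0,\infty)^d$ with $\delta\le x^Tu\le1-\delta$ for all $x,u\in\mathcal S$, where $\delta>0$. Their empirical distribution converges weakly to $F$, and $\Delta=\int uu^TF(du)$ is nonsingular.

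The ASE $\widetilde X$ consists of the $d$ leading eigenvectors of $A$, scaled by the square roots of their eigenvalues. With $\widetilde p_{ij}=\widetilde x_i^T\widetilde x_j$, the one-step estimator $\widehat X$ (Algorithm 1 of Xie and Xu, 2023) has rows
$$
\widehat x_i=\widetilde x_i+\Big\{\sum_{j=1}^n\frac{\widetilde x_j\widetilde x_j^T}{\widetilde p_{ij}(1-\widetilde p_{ij})}\Big\}^{-1}\sum_{j=1}^n\frac{(A_{ij}-\widetilde p_{ij})\widetilde x_j}{\widetilde p_{ij}(1-\widetilde p_{ij})}.
$$
Under their density condition, Xie and Xu proved that for suitable orthogonal matrices $W$,
$$
\|\widehat XW-\rho^{1/2}X\|_F^2\overset{\mathbb P}{\to}\mathcal R(F):=\int\operatorname{tr}\{G(x)^{-1}\}F(dx),\qquad G(x)=\int\frac{uu^T\,F(du)}{x^Tu(1-\rho_\infty x^Tu)},\tag{2.1}
$$
where $\rho_\infty=\lim\rho_n$.

We take $W$ to be the orthogonal matrix minimizing $\|\widetilde XW-\rho^{1/2}X\|_F$. Put $Z=\rho^{-1/2}\widetilde XW$, with rows $z_i$, and $q_{ij}=z_i^Tz_j$. As observed by Xie and Wu (2022), the update is a weighted least squares fit:
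$$
\widehat z_i:=\rho^{-1/2}W^T\widehat x_i=H_i^{-1}b_i,\qquad H_i=\frac1n\sum_j\frac{z_jz_j^T}{q_{ij}(1-\rho q_{ij})},\qquad b_i=\frac1N\sum_j\frac{A_{ij}z_j}{q_{ij}(1-\rho q_{ij})}.\tag{2.2}
$$

### 2.2 Motivation: The cost of two orthogonal rows

The vector $b_i$ is large if some neighbor $j$ has $z_j$ nearly orthogonal to $z_i$. For $d=1$ the small factors cancel in (2.2), so $d=2$ is the first case of interest. Let $\mu=\int uF(du)$ and $c_0=1/\min_{x\in\mathcal S}x^T\mu$.

**Assumption 2.** We have $d=2$, $\mathcal S$ is the support of $F$, and $N/\log n\to c\in(c_0,\infty)$.

The constant $c_0$ is the usual threshold for isolated vertices, in whose presence (2.2) is undefined.

To first order, $z_i$ equals $y_i=N^{-1}\Delta^{-1}\sum_lA_{il}x_l$. When $x_i=x$, the large deviations of $y_i$ at speed $N$ are governed by
$$
\Lambda_x(\theta)=\int x^Tu\,\big(e^{\theta^T\Delta^{-1}u}-1\big)F(du),\qquad I_x(z)=\sup_\theta\{\theta^Tz-\Lambda_x(\theta)\}.
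$$
Define
$$
J=\min\{I_x(z)+I_{x'}(z'):\ x,x'\in\mathcal S,\ z^Tz'\le0\}.\tag{2.3}
$$
For any bounded function $h\ge0$, the inequality $ht-e^t\le h\log h-h$ gives
$$
I_x\Big(\Delta^{-1}\!\int h(u)(x^Tu)\,u\,F(du)\Big)\le\int x^Tu\,(h\log h-h+1)\,F(du).\tag{2.4}
$$

**Proposition 1.** *Under Assumptions 1 and 2, $0<J<1/c_0$.*

One expects about $n^{1-cJ}$ edges to have $q_{ij}$ near zero. If their values were evenly spread, the one nearest to zero would have size about $n^{cJ-1}$. We prove that this prediction is correct.

## 3 The Sparsity Threshold for the One-step Procedure

We begin with the sufficient condition, which holds in every dimension.

**Theorem 1.** *Under Assumption 1, if $n\rho_n/\log n\to\infty$, then $\widehat X$ is well defined w.h.p. and (2.1) holds.*

The next theorem is the main result. By Proposition 1, the range of $c$ in part (b) is never empty.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $\varepsilon>0$.*

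*(a) If $c>1/J$, then w.h.p. $\widehat X$ is well defined and $\|\widehat XW-\rho^{1/2}X\|_{2\to\infty}\le C\rho^{1/2}$. Moreover, (2.1) holds.*

*(b) If $c<1/J$ and $0<a<1-cJ$, then w.h.p. there are at least $n^{1-cJ-a-\varepsilon}$ vertices $j$ for which $\widehat x_j$ is well defined, the eigenvalues of $H_j$ lie in $[1/C,C]$, and*
$$\|\widehat x_j\|\ge n^a\rho^{1/2}.$$
*In particular, w.h.p. a single row has squared error at least $n^{1-2cJ-\varepsilon}$ under every orthogonal alignment.*

*(c) For every $c>c_0$, there is a random set $\mathcal V$ that w.h.p. omits at most $n^{1-cJ+\varepsilon}$ vertices, such that the conclusions of (a) hold for the rows in $\mathcal V$.*

The failure in (b) is caused by the following behavior of the ASE.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $c<1/J$. For $0<a<1-cJ$, the number of edges $\{i,j\}$ with $|q_{ij}|\le n^{-a}$ is $n^{1-cJ-a+o_{\mathbb P}(1)}$. Furthermore,*
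$$\min_{A_{ij}=1}|q_{ij}|=n^{cJ-1+o_{\mathbb P}(1)}.$$

**Remark 1.** By part (c), the failure is confined to a vanishing fraction of the vertices, so a limit theorem for a typical row does not detect it. By part (b), it occurs at rows whose estimated Fisher information is well conditioned. Adding a bounded ridge term to $H_j$ therefore does not prevent it.

**Proof sketch for Theorems 2 and 3.** We designate a small fraction of the edges as optional, each present according to a fair coin. A suitably chosen optional edge at the end of a walk of length $t$ from vertex $i$ increases $q_{ij}$ by $N^{-t}$, up to a factor $C^t$. This remains true until $N^t$ is nearly $n$, and then $C^t=n^{o(1)}$. Groups of such edges make $q_{ij}$ a monotone function of independent coins, with prescribed influences on a sequence of scales. Sperner's theorem and isoperimetry, applied one scale at a time, show that a window of width $s$ has probability roughly $s$. A change of measure supplies $n^{1-cJ-o(1)}$ edges whose $q_{ij}$ is centered near zero. A weighted second moment argument shows that the predicted number of them land in the window.

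**Example (Two-block stochastic block model).** Take two equal blocks, with edge probability $\alpha\log n/n$ within blocks and $\beta\log n/n$ between them, where $\alpha>\beta>0$ and $\alpha+\beta>2$. For any $c>\alpha$, this model satisfies Assumptions 1 and 2 with two positions $\nu_1,\nu_2$ such that $\|\nu_k\|^2=\alpha/c$ and $\nu_1^T\nu_2=\beta/c$.

Apply (2.4) to one vertex from each block, with $h=1$ on its own block and $h=1/2$ on the other. The resulting points are
$$z=\Delta^{-1}(2\alpha\nu_1+\beta\nu_2)/(4c),\qquad z'=\Delta^{-1}(\beta\nu_1+2\alpha\nu_2)/(4c).$$
The matrix $[\nu_k^T\Delta^{-2}\nu_l]$ is four times the inverse of $[\nu_k^T\nu_l]$, so $z^Tz'=-\beta^3/\{4c(\alpha^2-\beta^2)\}<0$. Hence $cJ\le(1-\log2)\beta/2$. For $\beta<1/(1-\log2)\approx3.26$, Theorem 2(b) gives a row with diverging squared error, of size at least
$$n^{1-(1-\log2)\beta-\varepsilon},$$
however large $\alpha$ is.

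For $\beta=1$ and any $\alpha\ge20$, this error exceeds $n^{0.69}$ w.h.p. In the same graph, the minimum degree exceeds $(\alpha/4)\log n$, the sum of squares error of the ASE is bounded (Lemma A.1), and spectral clustering recovers the blocks exactly (Abbe et al., 2020). Thus the condition in Theorem 1 cannot be replaced by $n\rho_n\ge c\log n$ for any constant $c$.

## 4 Discussion

The efficient sum of squares error of the one-step estimator extends to all degrees of larger order than $\log n$. At degrees of order $\log n$ it depends on the model, and good separation of the communities gives no protection. Safeguards against small estimated probabilities, such as the thresholding of Lee and Xie (2026), thus have a statistical role as well as a numerical one.

The threshold $1/J$ is sharp for the two-to-infinity error. For the sum of squares error, we prove divergence when $c_0<c<1/(2J)$ and efficiency when $c>1/J$, and we do not settle the range between. We also give no upper bound on the largest row when $c<1/J$. Both questions appear to require small-ball estimates below the scale $1/n$. Finally, Theorems 2 and 3 use a sign structure specific to $d=2$, and all three theorems concern initialization at the ASE.

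## Appendix A: Proof of Theorem 1

### A.1 Some technical lemmas

Throughout this appendix, Assumption 1 holds and $\liminf N/\log n>0$. Put $E=A-P$ and $\Delta_n=X^TX/n$. In this regime, $\|E\|\le C\sqrt N$ w.h.p. (Lei and Rinaldo, 2015, Theorem 5.2), and all degrees are at most $CN$ by Chernoff's bound.

**Lemma A.1.** *W.h.p. $\|Z-X\|_F^2\le Cn/N$. Moreover,*
$$\|Z-X-N^{-1}EX\Delta_n^{-1}\|_F=O_{\mathbb P}(\sqrt n/N),\qquad\max_i\|z_i-y_i\|=o_{\mathbb P}(1).$$

**Proof.** Lemma 5.4 of Tu et al. (2016) states that $\min_W\|UW-V\|_F\le C\|UU^T-VV^T\|_F/\sigma_d(V)$ for $n\times d$ matrices. Since $\|\widetilde X\widetilde X^T-P\|_F\le C\|E\|$, the first claim follows.

Let $D=Z^TZ/n$ and $M=X^TZ/n$. The matrix $M$ is symmetric by the choice of $W$. From $AZ=NZD$ we obtain
$$ZD=XM+N^{-1}EX+N^{-1}E(Z-X),\tag{A.1}$$
and the last term has Frobenius norm $O_{\mathbb P}(\sqrt n/N)$. Multiply by $X^T/n$ and use $X^TEX=O_{\mathbb P}(n)$ to get $MD-\Delta_nM=O_{\mathbb P}(1/N)$. Put $\Theta=M-\Delta_n=O_{\mathbb P}(N^{-1/2})$. Then $D=\Delta_n+2\Theta+O_{\mathbb P}(1/N)$, so $\Delta_n\Theta+\Theta\Delta_n=O_{\mathbb P}(1/N)$. Hence $\Theta=O_{\mathbb P}(1/N)$, and (A.1) gives the second claim.

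For the third we follow Abbe et al. (2020). Let $U$ contain the leading unit eigenvectors of $A$, and put $\Pi=UU^T$ and $s=\sqrt n\|U\|_{2\to\infty}\ge1$. Let $A^{(i)}$ be $A$ with the edges at $i$ removed, and let $\Pi^{(i)}$ be its leading projection. We have $\|(A-A^{(i)})U\|_F\le CNs/\sqrt n$, so the Davis–Kahan theorem gives $\|(\Pi-\Pi^{(i)})X\|_F\le Cs$. The matrix $V=\Pi^{(i)}X-X$ is independent of row $i$ of $A$, and satisfies $\|V\|_{2\to\infty}\le Cs$ and $\|V\|_F^2\le Cn/N$.

Given such a $V$, the sum $\sum_lA_{il}\|V_l\|/\max(1,\|V\|_{2\to\infty})$ has terms in $[0,1]$ and mean at most $C\sqrt N$. For fixed $\epsilon>0$, it exceeds $\epsilon N$ with probability at most $\{C/(\epsilon\sqrt N)\}^{\epsilon N}=o(1/n)$. Thus every row of $A\Pi X-AX$ is $o(Ns)$ w.h.p. Since $A\Pi X=NZM$, we get $\max_i\|z_i-y_i\|=o(s)$. Finally, $s\le C\max_i\|z_i\|$ and $\max_i\|y_i\|\le C$, so $s$ is bounded. ∎

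Let $\varphi=\varphi_n$ be smooth, with derivatives of each order bounded uniformly in $n$, and equal to $1/\{t(1-\rho t)\}$ on $[\delta,1-\delta]$. Define $H_i^\varphi$ and $b_i^\varphi$ by using the weights $\varphi(q_{ij})$ in (2.2).

**Lemma A.2.** *Let $\mathcal V$ omit $o_{\mathbb P}(n)$ vertices. Suppose that w.h.p., uniformly over $i\in\mathcal V$, we have $b_i=b_i^\varphi$, $\|H_i-H_i^\varphi\|=o(N^{-1/2})$ and $\|H_i^{-1}\|\le C$. Then $\rho\sum_{i\in\mathcal V}\|\widehat z_i-x_i\|^2\to\mathcal R(F)$ in probability.*

**Proof.** Let $\psi(u,v)$ be $\varphi(u^Tv)v$ times a smooth compactly supported cutoff. By Lemma A.1, we can take the cutoff to equal one at all the points used below. Put $s_i=N^{-1}\sum_jE_{ij}\psi(x_i,x_j)$. Then
$$
b_i^\varphi-H_i^\varphi x_i-s_i=\frac1N\sum_jE_{ij}\{\psi(z_i,z_j)-\psi(x_i,x_j)\}-\frac1n\sum_j\psi(z_i,z_j)(z_j-x_j)^Tx_i.\tag{A.2}
$$
We show that both terms have $\ell^2$ norm $o_{\mathbb P}(\sqrt{n/N})$ as arrays indexed by $i$.

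For the first term, write $\psi$ as a Fourier integral of products $e_\zeta(u)e_{\zeta'}(v)$ of characters. We have $\int(1+\|\zeta\|+\|\zeta'\|)\|\widehat\psi\|\le C$. By Hölder's inequality, one product contributes at most
$$
N^{-1}\|\zeta'\|\,\|E\|\,\|Z-X\|_F+N^{-1}\|\zeta\|\Big(\sum_i\|z_i-x_i\|^4\Big)^{1/4}\big\|E\,(e_{\zeta'}(x_j))_j\big\|_4.
$$
The sum of fourth powers is $O_{\mathbb P}(n/N)$, and the last norm has expectation at most $Cn^{1/4}N^{1/2}$. The total is $O_{\mathbb P}(\sqrt nN^{-3/4})$.

In the second term, replace $\psi(z_i,z_j)$ by $\psi(x_i,x_j)$, and then $Z-X$ by $N^{-1}EX\Delta_n^{-1}$. Each replacement costs $O_{\mathbb P}(\sqrt n/N)$. For each $i$, what remains is $(nN)^{-1}$ times a linear form in $E$ with bounded deterministic coefficients. Its second moment is $O(1/(nN))$, which suffices.

Let $G_i=n^{-1}\sum_j\varphi(x_i^Tx_j)x_jx_j^T$. Then $\|H_i-G_i\|\le C(\|z_i-x_i\|+N^{-1/2})$ on $\mathcal V$, and $\mathbb E\|s_i\|^4\le CN^{-2}$. By (A.2) and the Cauchy–Schwarz inequality,
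$$\rho\sum_{i\in\mathcal V}\|\widehat z_i-x_i\|^2=\rho\sum_{i=1}^n\|G_i^{-1}s_i\|^2+o_{\mathbb P}(1).$$
We may drop the term $j=i$ from $s_i$, since it is $O(1/n)$. The sum on the right then has mean $n^{-1}\sum_i\operatorname{tr}G_i^{-1}+o(1)\to\mathcal R(F)$. Two summands share only one centered Bernoulli variable and have covariance $O(\rho N^{-4})$. The variance is therefore at most $C\rho^2(nN^{-2}+n^2\rho N^{-4})\to0$. ∎

### A.2 Proof of Theorem 1

When $N/\log n\to\infty$, Bernstein's inequality gives $\max_i\|y_i-x_i\|=o_{\mathbb P}(1)$. By Lemma A.1, w.h.p. all $q_{ij}$ lie in $[\delta/2,1-\delta/2]$. Choose $\varphi$ equal to the true weight on this interval. Then $H_i=H_i^\varphi\succeq Z^TZ/n$ and $b_i=b_i^\varphi$, so Lemma A.2 applies with $\mathcal V=[n]$. ∎

## Appendix B: Small-ball Estimates for the ASE

From now on, Assumptions 1 and 2 hold. Since $\Delta$ has positive entries, its top eigenvalue is simple and has a positive eigenvector. We rotate coordinates so that $\Delta=\operatorname{diag}(\Delta_1,\Delta_2)$ with $\Delta_1>\Delta_2$, and the first coordinate $u_1$ is bounded below by a positive constant on $\mathcal S$. As $\int u_1u_2F(du)=0$, the measure $F$ gives positive mass to both $\{u_2>0\}$ and $\{u_2<0\}$.

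For a graph $B$ with $\|B-P\|\le C\sqrt N$, let $\lambda_k$ and $\mathbf u_k$, $k=1,2$, be the leading eigenvalues and unit eigenvectors. We sign $\mathbf u_k$ to correlate positively with column $k$ of $X$, and put $z_{lk}(B)=(\lambda_k/\rho)^{1/2}\mathbf u_k(l)$. We have $\lambda_k=(\Delta_k+o(1))N$. For $B=A$, this embedding differs from $Z$ by a rotation tending to the identity. The rotation does not affect $q_{ij}$, $\|\widehat z_i\|$ or the spectrum of $H_i$.

Since $c>c_0$, Chernoff's bound shows that the minimum degree is of order $N$. By Lemma A.1, there are a constant $C_0\ge1$ and a sequence $\omega\to0$, with $\omega\ge N^{-1/4}$, such that w.h.p., for all $l$,
$$
\|A-P\|\le C_0\sqrt N,\quad\deg(l)\ge N/C_0,\quad\|y_l\|\le C_0,\quad y_{l1}\ge1/C_0,\quad\|z_l-y_l\|\le\omega.\tag{B.1}
$$
We enlarge $C_0$ so that $I_x(z)\le J$ implies $\|z\|\le C_0$, and so that each set $U_\pm=\{l:\pm x_{l2}>3\eta\}$ has at least $n/C_0$ elements for all small $\eta>0$ and large $n$.

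We use three small constants: $\eta$, then $\gamma$ depending on $\eta$, and $\kappa\le1/100$. Constants $C$ may depend on them, but $C_0$ does not.

### B.1 Fixed and optional edges

Independently, declare each pair to be a *fixed* edge with probability $\rho(x_i^Tx_j-\gamma)$, an *optional* edge with probability $2\gamma\rho$, and absent otherwise. We call this the *environment*. Let $A^+$ be the graph of all fixed and optional edges. Keeping the optional edges according to independent fair coins $\xi$ produces a graph with the law of $A$. We write $\mathbb P_*$ and $\mathbb E_*$ for probability and expectation given the environment, and put $\bar y_l=\mathbb E_*y_l$. Let $\mathcal G_0$ be the set of $\xi$ for which (B.1) holds.

A vertex is *rich* if it has at least $\gamma N/(2C_0)$ fixed neighbors, and at least as many optional neighbors, in each of $U_+$ and $U_-$. A vertex $l$ is *typical* if it is rich and $\|\bar y_l-x_l\|\le\eta$. Let $\mathcal T_\pm$ be the set of typical vertices in $U_\pm$. Put
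$$L=\lceil10\log n/\log N\rceil,\qquad T_m=\sum_{r=0}^{m-1}(A^+/N)^r,\qquad\tau(l,v)=T_{2L}(l,v)+1/n.$$
Define $T_m^{(i)}$ in the same way for the graph $A^+$ with vertex $i$ deleted. Note that $C^L=n^{o(1)}$.

**Lemma B.1.** *W.h.p. the environment has the following properties.*

- *(E1) All degrees in $A^+$ are at most $CN$, and each vertex has at least $N/C$ fixed neighbors. Also $\|y_l(\xi)-\bar y_l\|\le\eta/2$ for all $l$ and $\xi$, and $\mathbb P_*(\mathcal G_0)=1-o(1)$.*
- *(E2) Any $s\le n^{1-\kappa/2}$ vertices span at most $2s$ edges of $A^+$.*
- *(E3) Each vertex has at most $C$ atypical neighbors in $A^+$.*
- *(E4) For all $i\ne j$, at most $C$ neighbors $u$ of $i$ in $A^+$ have $T^{(i)}_{2L}(j,u)>n^{-1+\kappa/2}$.*

**Proof.** An optional degree exceeds $\epsilon N$ with probability at most $(2e\gamma/\epsilon)^{\epsilon N}$, which is $o(1/n)$ when $\gamma$ is small. Together with (B.1), this gives (E1). The probability that (E2) fails is at most $\sum_s\{(en/s)(CsN/n)^2\}^s=o(1)$.

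For (E3), fix a star with $k$ leaves and condition on the pairs among its vertices. The leaves are then atypical independently. By Bernstein's inequality, each is atypical with probability at most $n^{-b}$, where $b>0$ does not depend on $k$. The expected number of stars whose $k$ leaves are all atypical is at most $n(CNn^{-b})^k$, which tends to zero for large $k$.

For (E4), condition on the graph with $i$ deleted. If its degrees are at most $CN$, then $T_{2L}^{(i)}$ has row sums $n^{o(1)}$. Hence at most $n^{1-\kappa/2+o(1)}$ vertices exceed the stated bound. Vertex $i$ is joined to $k$ of them with probability at most $n^{-k\kappa/3}$. Take $k$ large and sum over $i$ and $j$. ∎

In the rest of this appendix we fix such an environment. All estimates are uniform over these environments and over vertices. The row sums of $T_m$ are at most $C^m$.

### B.2 The effect of one edge

By (E2), any set of at most $3n^{3\kappa}$ edges of $A^+$ can be oriented with out-degrees at most four. Its adjacency matrix therefore has norm at most $C\sqrt N$. Call a graph *nearby* if it arises from a member of $\mathcal G_0$ by changing at most $3n^{3\kappa}$ coins. Every nearby graph $B$ satisfies $\|B-P\|\le C\sqrt N$.

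**Lemma B.2.** *Let $B$ and $B'$ be nearby graphs, with embeddings $z$ and $z'$, and suppose $\max_l\|z_l\|\le2C_0$. Suppose $B'$ is obtained by adding $(+)$ or deleting $(-)$ the edge $\{v,w\}$. Then $\max_l\|z'_l\|\le C$. For all $l$, $k\in\{1,2\}$ and $m\ge1$,*
$$z'_{lk}-z_{lk}=\pm\{\Gamma_k(l,v)z'_{wk}+\Gamma_k(l,w)z'_{vk}\}+O\big(C^mN^{-1}(n^{-1}+N^{-m/2})\big),$$
*where $\Gamma_k=\sum_{r<m}(\lambda_k')^{-r-1}B^r$.*

**Proof.** Put $D=B'-B$. Since $\|D\mathbf u_k\|\le C/\sqrt n$ and the eigenvalue gaps are of order $N$, the Davis–Kahan theorem gives $\|\mathbf u_k'-\mathbf u_k\|\le C/(N\sqrt n)$. In particular, $z'$ is bounded. For $h=1,2$,
$$(\lambda_k'-\lambda_h)\mathbf u_h^T\mathbf u_k'=\mathbf u_h^TD\mathbf u_k'=O(1/n).$$
Therefore $\lambda_k'-\lambda_k=O(1/n)$ and $\mathbf u_h^T\mathbf u_k'=\mathbb 1(h=k)+O(1/(nN))$.

Let $Q=I-\mathbf u_1\mathbf u_1^T-\mathbf u_2\mathbf u_2^T$. It follows that $z'_{\cdot k}-z_{\cdot k}=Qz'_{\cdot k}+O(1/(nN))$ entrywise. The equation $(\lambda_k'-B)z'_{\cdot k}=Dz'_{\cdot k}$ yields
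$$Qz'_{\cdot k}=\sum_{r\ge0}(\lambda_k')^{-r-1}B^rQDz'_{\cdot k}.$$
Bound the terms with $r\ge m$ using $\|BQ\|\le C\sqrt N$. In the remaining terms, the entries of $B^r-B^rQ$ are $O((CN)^r/n)$. ∎

The last two bounds also show that
$$\sum_{1\le r<m}(\lambda_k')^{-r}(B^r)_{ji}\le CN^{-1/2}+C^m/n=o(1)\qquad(m\le L).\tag{B.2}$$
For a sufficiently large constant $C_1$, define
$$\mathcal K(l,v)=\min_{1\le m\le L}C_1^mN^{-1}\{T_m(l,v)+n^{-1}+N^{-m/2}\}.$$
For an edge $e=\{v,w\}$ put $\mathcal K(l,e)=\mathcal K(l,v)+\mathcal K(l,w)$, and for a set of edges put $\mathcal K(l,S)=\sum_{e\in S}\mathcal K(l,e)$. In Lemma B.2 we have $\|z_l'-z_l\|\le\mathcal K(l,e)$. Taking $m=1$ and $m=L$ gives
$$\mathcal K(l,v)\le C/N,\qquad\mathcal K(l,v)\le n^{o(1)}\{T_L(l,v)+1/n\},\qquad\sum_l\mathcal K(l,v)\le n^{o(1)}.\tag{B.3}$$

A set $S$ of optional edges is *light* if $|S|\le n^{3\kappa}$ and $\max_l\mathcal K(l,S)\le\eta/10$. An *$S$-fiber* is the set of configurations obtained by fixing all coins outside $S$. Let $\mathcal G_{h+1}$ consist of the configurations that differ from a member of $\mathcal G_h$ only on a light set. Changing coins one at a time and applying Lemma B.2 inductively shows that
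$$\|z_l-\bar y_l\|\le\eta,\qquad\|z_l\|\le2C_0,\qquad z_{l1}\ge1/(2C_0)\qquad\text{on }\mathcal G_3.\tag{B.4}$$
Likewise, changing coins of $S$ one at a time within $\mathcal G_3$ changes $q_{ij}$ by at most
$$\mathcal D(ij,S):=2C_0\{\mathcal K(i,S)+\mathcal K(j,S)\}.$$

A pair $i\ne j$ is *low* if $q_{ij}\le\eta$ somewhere on $\mathcal G_3$, and *critical* if $|q_{ij}|\le\eta$ somewhere on $\mathcal G_3$. A low pair has $y_i^Ty_j\le10C_0\eta$ for every $\xi$. For a critical pair, $z_{i2}z_{j2}$ nearly cancels $z_{i1}z_{j1}$. Hence, when $\eta$ is small, there is a sign $\sigma$ such that $\sigma z_{j2}\ge\eta$ throughout $\mathcal G_3$. Consequently,
$$z_{jk}z_{wk}\ge\eta^2\qquad\text{on }\mathcal G_3,\quad\text{for all }w\in\mathcal T_\sigma\text{ and }k=1,2.\tag{B.5}$$

### B.3 Edges with prescribed influence

Let $t_*=\lfloor(1-\kappa)\log n/\log N\rfloor$. Set $t_1=1$ and $t_{k+1}=\min\{t_*,\,t_k+\max(1,\lfloor\kappa t_k\rfloor)\}$, stopping at $t_{k_*}=t_*$. Then $k_*=O(\log N)$ and $\sum_kt_k=O(t_*)$, so
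$$\prod_{k\le k_*}N^CC^{t_k}=n^{o(1)}.\tag{B.6}$$
For a large constant $C_2$, put
$$\vartheta_k=(C_2N)^{-t_k},\quad R_k=C_2^{2t_k},\quad M_1=\lceil\omega^{1/2}N\rceil,\quad M_k=\lceil C_2^{4t_k}N^{2(t_k-t_{k-1})-1/2}\rceil\ \ (k\ge2).$$
We have $M_k\le(CN^{3/4})^{t_k}$ for $k\ge2$, and $\sum_kM_k\le n^{3\kappa}$.

**Lemma B.3.** *Let $(i,j)$ be critical and let $j'$ be any vertex. There are disjoint sets $S_k$ of $M_k$ optional edges, for $3\le k\le k_*$ and also for $k=1,2$ if $i$ is rich, whose union $S$ is light and has the following properties.*

*(i) On every $S$-fiber meeting $\mathcal G_2$, adding an edge of $S_k$ increases $q_{ij}$ by an amount in $[\vartheta_k,R_k\vartheta_k]$.*

*(ii) $\mathcal K(l,S)\le n^{4\kappa}\tau(l,i)$ for $l\in\{j,j'\}$.*

**Proof.** *Step 1: pools of edges.* Let $V_1$ be the set of typical fixed neighbors $u$ of $i$ with $T_{2L}^{(i)}(j,u)\le n^{-1+\kappa/2}$. By (E1), (E3) and (E4), $|V_1|\ge N/C$. Let $V_{r+1}$ be the set of vertices of $\mathcal T_\sigma\setminus\{i\}$ with a fixed neighbor in $V_r$. By (E3), each vertex of $V_r$ has at least $N/C$ fixed neighbors in $V_{r+1}$. Applying (E2) to $V_r\cup V_{r+1}$ gives $|V_r|\ge(N/C)^r$ for $r\le t_*$.

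For $t\ge2$, pool $t$ consists of the directed optional edges $(v,w)$ with $v\in V_{t-1}\cap\mathcal T_\sigma$ and $w\in\mathcal T_\sigma\setminus\{i\}$. Pool 1 consists of the optional edges $(i,w)$ with $w\in\mathcal T_\sigma\setminus\{j\}$. Pool $t$ has at least $(N/C)^t$ members when $t\ge3$, and also when $t\le2$ and $i$ is rich.

Let $g\ge0$ be a function on the vertices. The average of $g(v)+g(w)$ over pool $t$ is bounded by each of
$$C^tN^{1-t}\sum_lg(l),\qquad C^t(T_{t+1}g)(i),\qquad C^t\max_{u\in V_1}(T_t^{(i)}g)(u),\tag{B.7}$$
where the third bound requires $t\ge2$. The first bound holds because a vertex lies in at most $CN$ pool edges. The other two hold because each pool edge ends a walk of length $t$ from $i$. For $t\ge2$, this walk first enters $V_1$ and then avoids $i$.

By (B.3), (B.7) and Markov's inequality, at least half of the edges $e=(v,w)$ in pool $t$ satisfy
$$
\begin{gathered}
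T_{4t}(i,v)+T_{4t}(i,w)\le C^tN^{1-t},\qquad\mathcal K(l,e)\le n^\kappa\tau(l,i)\quad(l=j,j'),\\
T_L^{(i)}(j,v)+T_L^{(i)}(j,w)\le n^{-1+2\kappa/3}\quad(\text{if }t\ge2).
\end{gathered}\tag{B.8}
$$
Call these edges admissible.

*Step 2: increments.* Add an admissible edge of pool $t$, with both graphs in $\mathcal G_3$. The change in $q_{ij}$ is
$$(z_i'-z_i)^Tz_j'+z_i^T(z_j'-z_j).$$
For $t=1$, Lemma B.2 with $m=1$ shows that this equals $\sum_kz'_{wk}z'_{jk}/\lambda_k'+O(N^{-3/2})$. By (B.5), it is positive and of order $1/N$.

For $t\ge2$, take $m=4t$ and put $\Phi=\sum_k\{\Gamma_k(i,v)+\Gamma_k(i,w)\}$. There is a walk of $t-1$ fixed edges from $i$ to $v$. Together with (B.8), this gives
$$(CN)^{-t}\le\Phi\le(C/N)^t.$$
Since $N^t\le n^{1-\kappa}$, the remainder in Lemma B.2 is $o(\Phi)$. All entries of $\Gamma_k$ are nonnegative and $v,w\in\mathcal T_\sigma$. Hence (B.5) gives $\Phi/C\le(z_i'-z_i)^Tz_j'\le C\Phi$.

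Now split the walks counted by $\Gamma_k(j,v)$ and $\Gamma_k(j,w)$ according to whether they visit $i$. Those that do contribute $o(\Phi)$, as one sees by cutting at the first visit and using (B.2). The others contribute at most $C^{4t}n^{-1+2\kappa/3}=o(\Phi)$ by (B.8). Thus $z_j'-z_j=o(\Phi)$. For large $C_2$, the increment lies in $[(C_2N)^{-t},(C_2/N)^t]$.

*Step 3: selection.* For increasing $k$, choose $M_k$ edges successively and uniformly from the unused admissible edges of pool $t_k$. Only a vanishing fraction of that pool has been used at any time. Fix $l$. By the first bound in (B.7), and by taking $m=2t_k$ in the definition of $\mathcal K$, each chosen edge has conditional mean $\mathcal K(l,e)$ at most $(C/N)^{t_k}$. These means sum to $o(1)$, and each term is at most $C/N$. Chernoff's bound for adapted sums gives
$$\mathbb P\{\mathcal K(l,S)>\eta/10\}\le(o(1))^{N/C}=o(1/n).$$
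Hence some choice of $S$ is light. Its fibers meeting $\mathcal G_2$ lie in $\mathcal G_3$, so Step 2 proves (i). Property (ii) follows from (B.8). ∎

### B.4 Two-sided small-ball bounds

We use the following inequality of Talagrand (1993). Let $\pi$ be the uniform measure on $\{0,1\}^M$ and let $\Omega\subset\{0,1\}^M$. Let $h(\xi)$ be the number of neighbors of $\xi$ outside $\Omega$ if $\xi\in\Omega$, and zero otherwise. Then $\int\sqrt h\,d\pi\ge\pi(\Omega)\{1-\pi(\Omega)\}/C$ for an absolute constant $C$.

**Lemma B.4.** *Let $M$ be sufficiently large. Suppose that changing any coordinate from 0 to 1 increases $g:\{0,1\}^M\to\mathbb R$ by an amount in $[\vartheta,R\vartheta]$. Let $\pi_p$ be the product Bernoulli$(p)$ measure.*

*(a) For $p\in[1/4,3/4]$ and $s\ge0$, $\pi_p(|g|\le s)\le C(1+s/\vartheta)/\sqrt M$.*

*(b) If $|\int g\,d\pi|\le b\vartheta\sqrt M$ with $b\le\sqrt M/4$, then $\pi(|g|\le R\vartheta)\ge e^{-4b^2}/(CR^4\sqrt M)$.*

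**Proof.** The preimage of a half-open interval of length $\vartheta$ is an antichain. By the LYM form of Sperner's theorem, its measure is at most the largest binomial probability. This proves (a).

For (b), the derivative of $\int g\,d\pi_p$ in $p$ is at least $M\vartheta$. The mean therefore vanishes at some $p$ with $|p-1/2|\le b/\sqrt M$. By (a), $\int|g|\,d\pi_p\ge\vartheta\sqrt M/C$. By the Efron–Stein inequality, $\int g^2d\pi_p\le MR^2\vartheta^2$. The Cauchy–Schwarz inequality now shows that $\{g>0\}$ and $\{g<0\}$ both have $\pi_p$-measure at least $1/(CR^2)$.

Since $\int(d\pi_p/d\pi)^2d\pi\le e^{4b^2}$, both sets have $\pi$-measure at least $e^{-4b^2}/(CR^4)$. Apply Talagrand's inequality to $\Omega=\{g>0\}$. The claim follows because $h\le M$, and $h>0$ implies $0<g\le R\vartheta$. ∎

**Lemma B.5.** *Let $S$ be as in Lemma B.3, and condition on an $S$-fiber meeting $\mathcal G_2$.*

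*(a) For $s\ge1/n$, the probability that $|q_{ij}|\le s$ is at most $n^{2\kappa}s$.*

*(b) If $i$ is rich and the mean of $q_{ij}$ on the fiber is at most $C\omega$ in absolute value, then this probability is at least $n^{-2\kappa}s$ for $n^{-1+2\kappa}\le s\le1$.*

**Proof.** Let $f_k$ be the conditional mean of $q_{ij}$ given the coins in $S_1,\dots,S_k$, where missing sets are taken to be empty. As a function of the coins in $S_k$, it has increments in $[\vartheta_k,R_k\vartheta_k]$. Since $t_h\le2t_{h-1}$, we have $\sum_{h>k}M_hR_h^2\vartheta_h^2\le(C/N)^{2t_k}$. With $w_k=N(C/N)^{t_k}$, the bounded differences inequality gives
$$\mathbb P(|q_{ij}-f_k|>w_k)\le2e^{-N^2}.\tag{B.9}$$

(a) We may assume $s<N^{-3}$. Let $k$ be the last index with $N^{-t_k}\ge s$, so that $N^{-t_k}\le Nn^\kappa s$. Outside the events in (B.9), $|q_{ij}|\le s$ forces $|f_h|\le2w_h$ for all $3\le h\le k$. Apply Lemma B.4(a) successively to these levels. By (B.6), the probability is at most
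$$\prod_{h=3}^kN^2C^{t_h}N^{-(t_h-t_{h-1})}+2k_*e^{-N^2}\le n^{o(1)}N^{-t_k}\le n^{2\kappa}s.$$

(b) Let $k$ be the first index with $w_k\le s/2$. It exists because $w_{k_*}=n^{-1+\kappa+o(1)}$, and it satisfies $N^{-t_k}\ge sn^{-\kappa-o(1)}$. At the first level, Lemma B.4(b) applies with $b=C\omega^{3/4}\sqrt N$. It gives $|f_1|\le R_1\vartheta_1$ with probability at least $n^{-o(1)}$. If $|f_{h-1}|\le R_{h-1}\vartheta_{h-1}$, the same lemma applies at level $h$ with $b=N^{1/4}$. Hence $|f_k|\le R_k\vartheta_k\le w_k$ with probability at least
$$n^{-o(1)}\prod_{h=2}^k\frac{e^{-4\sqrt N}}{CR_h^4\sqrt{M_h}}\ge n^{-o(1)}N^{-t_k}.$$
Together with (B.9), this proves the claim. ∎

We record two consequences. For all $i\ne j$ and $s\ge1/n$,
$$\mathbb P_*(\mathcal G_2,\ |q_{ij}|\le s)\le n^{2\kappa}s.\tag{B.10}$$
For a noncritical pair this is immediate from the definition. Next, let $e$ be any pair, and let $e'$ be a critical pair with set $S'$ from Lemma B.3. For $s,s'\ge1/n$,
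$$\mathbb P_*(\mathcal G_1,\ |q_e|\le s,\ |q_{e'}|\le s')\le n^{4\kappa}\{s+\mathcal D(e,S')\}s'.\tag{B.11}$$
Indeed, the $S'$-fibers meeting $\mathcal G_1\cap\{|q_e|\le s\}$ lie in $\mathcal G_2\cap\{|q_e|\le s+\mathcal D(e,S')\}$. Apply (B.10) to their union and Lemma B.5(a) to each fiber.

## Appendix C: Proofs of Proposition 1 and Theorems 2 and 3

### C.1 Proof of Proposition 1

The function $(x,z)\mapsto I_x(z)$ is lower semicontinuous, has compact level sets, and vanishes only at $z=x$. Hence the minimum in (2.3) is attained and is positive.

Let $x'$ maximize $u_2/u_1$ over $\mathcal S$, with maximum $r$. Then
$$\int(u^T\Delta^{-1}x')(ru_1-u_2)F(du)=rx_1'-x_2'=0.$$
The second factor is nonnegative and is not almost surely zero. So the set $\{u:u^T\Delta^{-1}x'\le0\}$ has positive measure. Let $x$ minimize $x^T\mu$, and apply (2.4) with $h$ the indicator of this set. We obtain a point $z$ with $z^Tx'\le0$ and $I_x(z)<x^T\mu=1/c_0$. Since $I_{x'}(x')=0$, we conclude that $J<1/c_0$. ∎

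Let $J(r)$ be the minimum in (2.3) under the weaker constraint $z^Tz'\le r$. Compactness gives $J(r)\to J$ as $r\downarrow0$.

We also need the upper bound in the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6). Along any sequence of pairs with $x_i\to x$ and $x_j\to x'$,
$$N^{-1}\log\mathbb E\,e^{N(\theta^Ty_i+\theta'^Ty_j)}\to\Lambda_x(\theta)+\Lambda_{x'}(\theta').$$
Therefore, for every closed set $\mathcal Z$ and uniformly in $i\ne j$,
$$\mathbb P\{(y_i,y_j)\in\mathcal Z\}\le\exp\Big[-N\inf_{x,x'\in\mathcal S,\ (z,z')\in\mathcal Z}\{I_x(z)+I_{x'}(z')\}+o(N)\Big].\tag{C.1}$$
The same bound holds given the state of the pair $\{i,j\}$, and the analogous bound holds for one vertex.

### C.2 Proof of Theorem 2(a), Theorem 2(c) and the upper count in Theorem 3

Put
$$g_{lj}=\min\{1,\,1/(n|q_{lj}|)\},\qquad\Xi_j=\sum_{l:\,(l,j)\text{ low}}g_{lj}.$$
Summing (B.10) over dyadic values of $s$ gives
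$$\mathbb E_*(g_{lj}\mathbb 1_{\mathcal G_2})\le n^{3\kappa-1}.\tag{C.2}$$

Choose $\varphi$ equal to the true weight on $[\eta,4C_0^2]$, where $\eta\le\delta$. Suppose that $\xi\in\mathcal G_3$ and $\Xi_j\le n^{-\kappa}$. Then no $q_{lj}$ vanishes, and the low pairs contribute $O(n^{-\kappa})$ to $H_j$. There are $O(n^{1-\kappa})$ such pairs, because $g_{lj}\ge1/(Cn)$. All other weights, including the diagonal one, lie in $[1/C,C]$. Since $Z^TZ/n\to\Delta$, we conclude that
$$\|H_j-H_j^\varphi\|\le Cn^{-\kappa},\qquad I/C\preceq H_j\preceq CI.\tag{C.3}$$

Let $b=cJ(10C_0\eta)$. By (C.1) and Markov's inequality, w.h.p. there are at most $n^{2-b+\kappa}$ low pairs, and at most $n^{1-b+\kappa}$ of them are edges of $A^+$. By (C.2), w.h.p. at most $n^{1-b+6\kappa}$ vertices have $\Xi_j>n^{-\kappa}$.

Let $\mathcal V$ omit these vertices and the endpoints of low edges. For small $\eta$ and $\kappa$, it omits at most $n^{1-cJ+\varepsilon}$ vertices, and we may assume $\varepsilon<cJ$. For $j\in\mathcal V$ we have (C.3), $b_j=b_j^\varphi$ and $\|b_j\|\le C$. Thus $\|\widehat z_j\|\le C$, and Lemma A.2 proves part (c). If $cJ>1$, take $\varepsilon<cJ-1$. Then $\mathcal V=[n]$ w.h.p., which proves part (a).

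Finally, let $0<a\le1$. Applying (B.10) to the low edges shows that w.h.p. at most $n^{1-b-a+4\kappa}$ edges have $|q_{ij}|\le n^{-a}$. This gives the upper count in Theorem 3. Taking $a$ slightly larger than $1-cJ$ gives the lower bound on the minimum. ∎

### C.3 Edges with nearly orthogonal endpoints

**Lemma C.1.** *Suppose $cJ<1$ and $0<\varepsilon<1-cJ$. For small $\eta$ and then small $\gamma$, w.h.p. the environment contains a set $\mathcal M$ of at least $n^{1-cJ-\varepsilon/2}$ vertex-disjoint fixed edges $(i,j)$ such that:*

*(i) $i$ is rich and $|\bar y_i^T\bar y_j|\le N^{-1/4}$;*

*(ii) $j$ forms a low pair with at most $n^{1-cJ/5}$ vertices, and with none of its neighbors in $A^+$ other than $i$.*

**Proof.** *Step 1: the tilt.* Let $\mathcal C$ be the closed convex cone generated by $\Delta^{-1}\mathcal S$. It is a sector of angle less than $\pi$. The function $I_x$ is infinite outside $\mathcal C$. At an interior point $z$ the supremum defining $I_x(z)$ is attained, so $z=\nabla\Lambda_x(\theta)$ for some $\theta$.

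The angle of $\mathcal C$ exceeds $\pi/2$. Otherwise $u^T\Delta^{-2}u'\ge0$ on $\mathcal S^2$. The identities $\int(u^T\Delta^{-2}u')u_k'F(du')=u_k/\Delta_k$ would then give $r/\Delta_2\le r/\Delta_1$ for $r=\max_{\mathcal S}|u_2|/u_1>0$, which is false.

Take a minimizer in (2.3). Both $z$ and $z'$ are nonzero, because $I_x(0)=x^T\mu>J$ for every $x\in\mathcal S$. As the sector is wider than a right angle, small moves along segments toward interior points make $z$ and $z'$ interior with $z^Tz'<0$. By convexity, these moves increase the cost arbitrarily little.

Write $\chi(x,\theta)=I_x(\nabla\Lambda_x(\theta))$ and $\varepsilon_0=\min\{J/10,\varepsilon/(8c)\}$. After relabeling, we have $x,x',\theta,\theta'$ with
$$\nabla\Lambda_x(\theta)^T\nabla\Lambda_{x'}(\theta')<0,\qquad\chi(x,\theta)+\chi(x',\theta')<J+\varepsilon_0,\qquad\chi(x',\theta')<2J/3.\tag{C.4}$$
These inequalities hold uniformly on small neighborhoods of $x$ and $x'$. Also $\chi(x,r\theta)$ is nondecreasing in $r\ge0$, since its derivative is $r\theta^T\nabla^2\Lambda_x(r\theta)\theta$.

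*Step 2: independent trials.* Choose two disjoint sets of $\lfloor n/N^2\rfloor$ vertices, with positions in these two neighborhoods. Let $\mathcal O$ be the set of remaining vertices. The number of fixed edges between the two sets is of order $n/N^3$. Each has probability $O(1/N)$ of meeting another edge of $A^+$ inside $\mathcal O^c$. Thus w.h.p. at least $n/N^4$ of them are isolated edges of the graph induced by $A^+$ on $\mathcal O^c$. Also, w.h.p. every vertex has $o(N)$ neighbors in $\mathcal O^c$.

Define the closed sets
$$\mathcal Z(r)=\{z:\ z^Tz'\le r\text{ for some }z'\text{ with }\min_xI_x(z')\le2J/3\}.$$
For small $\eta$, every $I_x$ is at least $J(12C_0\eta)-2J/3\ge J/4$ on $\mathcal Z(12C_0\eta)$. By (C.1), w.h.p. at most $n^{1-cJ/5}$ vertices have $y_l$ in this set.

Let $\mathcal B$ be the set of $l\in\mathcal O$ for which the part of $\bar y_l$ contributed by $\mathcal O$ lies in $\mathcal Z(11C_0\eta)$. This set is determined by the pairs inside $\mathcal O$. Its members have $y_l\in\mathcal Z(12C_0\eta)$, so $|\mathcal B|\le n^{1-cJ/5}$ w.h.p.

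Reveal all pairs inside $\mathcal O$ and inside $\mathcal O^c$. For each isolated edge $(i,j)$, with $i$ in the first set, let $\Omega_{ij}$ be the event that:

- property (i) holds;
- $\bar y_j$ is within $\eta$ of a point $z'$ with $\min_xI_x(z')\le2J/3$;
- $j$ has no neighbor in $\mathcal B$.

These events are conditionally independent. On $\Omega_{ij}$, every $l$ forming a low pair with $j$ has $\bar y_l\in\mathcal Z(10C_0\eta)$ by (B.4). It therefore has $y_l\in\mathcal Z(12C_0\eta)$, and it belongs to $\mathcal B$ if it lies in $\mathcal O$. Hence $\Omega_{ij}$ implies (ii).

*Step 3: change of measure.* For $r\in[0,1]$ and $l\in\mathcal O$, change the probability that $\{i,l\}$ is fixed to
$$\rho\big(x_i^Tx_l\,e^{r\theta^T\Delta^{-1}x_l}-\gamma\big),$$
and do the same for $j$ with $\theta'$. Leave the probabilities of optional edges unchanged. For small $\gamma$, the new probabilities are at least $\gamma\rho$.

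The means of $\bar y_i$ and $\bar y_j$ become $\nabla\Lambda_{x_i}(r\theta)+o(1)$ and $\nabla\Lambda_{x_j}(r\theta')+o(1)$. Their inner product is continuous in $r$, positive at $r=0$, and negative at $r=1$. Choose $r$ so that it is exactly zero. The variances are $O(1/N)$, and the expected number of neighbors of $j$ in $\mathcal B$ is $o(1)$. So $\Omega_{ij}$ has probability $1-o(1)$ under the new law.

Under that law, the log-likelihood ratio has variance $O(N)$ and mean
$$N\{\chi(x_i,r\theta)+\chi(x_j,r\theta')+O(\gamma)+o(1)\}.$$
By (C.4), for small $\gamma$ the original probability of $\Omega_{ij}$ is at least $\frac12e^{-N(J+2\varepsilon_0)}$. There are at least $n/N^4$ independent trials, so Chernoff's bound completes the proof. ∎

### C.4 Proof of Theorem 2(b) and the lower count in Theorem 3

We may assume $a+\varepsilon<1-cJ$. Take $\kappa\le\min(\varepsilon,cJ)/100$, and fix an environment satisfying Lemmas B.1 and C.1. Put $s=n^{-a}(\log n)^{-5}$ and $\bar s=s(\log n)^2$.

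*Step 1: weights.* Let $e=(i,j)\in\mathcal M$. Under $\mathbb P_*$, the vectors $y_i$ and $y_j$ have variance $O(1/N)$. Thus, with probability $1-o(1)$, we have $\xi\in\mathcal G_0$ and $|q_e|\le C\omega$. In particular, $e$ is critical. Let $S_e$ be its set from Lemma B.3.

On an $S_e$-fiber meeting $\mathcal G_0$, the variance of $q_e$ is at most $\sum_kM_kR_k^2\vartheta_k^2=O(1/N)$. Let $\mathcal A_e\subset\mathcal G_1$ be the union of those fibers on which the mean of $q_e$ is at most $C\omega$ in absolute value. Chebyshev's inequality gives $\mathbb P_*(\mathcal A_e)=1-o(1)$.

Extend $q_e$ arbitrarily outside $\mathcal G_3$. Let $p_e(\xi)$ be the average of $\exp(-|q_e|/s)$ over the $S_e$-fiber through $\xi$, and put
$$\widetilde Y_e=\exp(-|q_e|/s)/p_e,\qquad Y_e=\widetilde Y_e\,\mathbb 1(\mathcal A_e,\ |q_e|\le\bar s).$$
The variable $\widetilde Y_e$ has mean one on every $S_e$-fiber. By Lemma B.5(b), $p_e\ge n^{-3\kappa}s$ on $\mathcal A_e$. Therefore
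$$0\le Y_e\le n^{3\kappa}/s,\qquad\mathbb E_*Y_e=1-o(1).\tag{C.5}$$

*Step 2: second moment.* Let $e,e'\in\mathcal M$, possibly equal, and write $D=\mathcal D(e,S_{e'})$.

Suppose first that $D\le s/\log n$. Along an $S_{e'}$-fiber in $\mathcal A_{e'}$, the numerator of $\widetilde Y_e$ varies by a factor of at most $\exp(D/s)$. So does $p_e$, since the configurations in its defining average lie in $\mathcal G_2$. The mean of $Y_{e'}$ on this fiber is at most one. Hence
$$\mathbb E_*Y_eY_{e'}\le\exp(2D/s)\,\mathbb E_*\widetilde Y_e=1+o(1).$$
If instead $D>s/\log n$, then (B.11) and (C.5) give
$$\mathbb E_*Y_eY_{e'}\le n^{10\kappa}s^{-2}(\bar s+D)\bar s\le n^{11\kappa}D/s.$$
The edges of $\mathcal M$ are vertex-disjoint, so (B.3) gives $\sum_e\mathcal D(e,S_{e'})\le n^{4\kappa}$. Since $|\mathcal M|s\ge n^{49\kappa}$,
$$\mathbb E_*\Big(\sum_eY_e\Big)^2\le(1+o(1))|\mathcal M|^2+|\mathcal M|n^{15\kappa}/s=(1+o(1))|\mathcal M|^2.$$
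It follows that $|\mathcal M|^{-1}\sum_eY_e\to1$ in probability.

*Step 3: the information matrix.* We bound $\mathbb E_*Y_e\Xi_j$ for $e=(i,j)\in\mathcal M$. By (C.2) and (C.5), the term $l=i$ contributes at most $n^{6\kappa-1}/s$. A low pair $(l,j)$ that is not critical contributes at most $1/(n\eta)$.

For a critical pair $(l,j)$ with $l\ne i$, apply Lemma B.3 to $(l,j)$ with third vertex $i$, and call the resulting set $S^{(l)}$. Summing (B.11) over dyadic values of $s'$ yields
$$\mathbb E_*Y_eg_{lj}\le n^{8\kappa-1}\{1+\mathcal D(e,S^{(l)})/s\}.$$
By Lemma B.3(ii),
$$\sum_l\mathcal D(e,S^{(l)})\le Cn^{4\kappa}\sum_l\{\tau(i,l)+\tau(j,l)\}\le n^{5\kappa}.$$
Using Lemma C.1(ii) and $1-a>cJ\ge100\kappa$, we obtain
$$\mathbb E_*Y_e\Xi_j\le Cn^{8\kappa-1}\big(n^{1-cJ/5}+n^{5\kappa}/s\big)\le n^{-10\kappa}.$$
Thus $\mathbb E_*\{Y_e\mathbb 1(\Xi_j>n^{-\kappa})\}=o(1)$.

*Step 4: conclusion.* By Steps 2 and 3, w.h.p. the edges $e=(i,j)\in\mathcal M$ with $\Xi_j\le n^{-\kappa}$ have total weight $\sum Y_e\ge|\mathcal M|/2$. By (C.5), the number of them with $Y_e>0$ is at least
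$$|\mathcal M|sn^{-3\kappa}/2\ge n^{1-cJ-a-\varepsilon}.$$
Each is an edge of $A$ with $0<|q_{ij}|\le\bar s\le n^{-a}$. This proves the lower count in Theorem 3. Letting $a$ approach $1-cJ$ gives the upper bound on the minimum.

For each such edge, $H_j$ satisfies (C.3). By Lemma C.1(ii), all other neighbors $l$ of $j$ have $q_{lj}>\eta$, and together they contribute $O(1)$ to $b_j$. Since $\|z_i\|\ge1/(2C_0)$,
$$\|\widehat z_j\|\ge\frac{\|b_j\|}{C}\ge\frac1{CN\bar s}-C\ge n^a$$
for large $n$. The vertices $j$ are distinct, which proves the first assertion of Theorem 2(b). Each such row has squared error at least $\rho(n^a-1)^2\ge n^{2a-1}$ under any orthogonal alignment. Taking $a$ close to $1-cJ$ proves the second assertion. ∎
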